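# Approximating the Connected Minimum Sum of Radii Almost as Well as Steiner Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

The *connected minimum sum of radii* problem asks for balls around facilities that cover all clients of a metric space, together with a tree that connects their centers. The cost is a weighted sum of the radii and the tree length, with no opening costs. An and Kao introduced the problem and gave a 5.542-approximation algorithm.

We show that any deterministic polynomial-time $\alpha$-approximation for Steiner tree yields a deterministic polynomial-time $(\alpha+\varepsilon)$-approximation for this problem, for every fixed $\varepsilon>0$. This gives the ratio $\ln 4+\varepsilon$, and the ratio 1.288 if the Steiner tree algorithm from a recent preprint of Li, Zeng, Zhang, and Zhang is used. Steiner tree is a special case, so the two problems have the same approximation threshold.

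**Keywords and phrases** connected minimum sum of radii, Steiner tree, clustering, approximation algorithms

## 1 Introduction

Many network design problems involve two decisions at once: where to place the stations that serve the clients, and how to connect these stations. In connected facility location [17], each client pays its distance to its station. If stations serve clients by broadcasting, it is more natural to charge each station once, in proportion to its range. An and Kao [1] proposed this model under the name *connected minimum sum of radii*. They proved it NP-hard and obtained a 5.542-approximation by LP rounding, which is the best previous guarantee we know of. A related planar problem, with a tour in place of the tree, was studied by Arkin et al. [2].

Both ingredients of the problem are well studied on their own. For the minimum sum of radii with $k$ centers, a sequence of constant-factor algorithms [4, 6, 9] was recently followed by the approximation scheme of Grandoni, Gupta, and Yadav [11]. For Steiner tree, the ratio $\ln4+\varepsilon$ [5, 18] was recently improved by Hajiaghayi and Hajiaghayi [12] and by Li, Zeng, Zhang, and Zhang [15].

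These algorithms cannot simply be run one after the other. The cover determines the terminals of the tree, and the centers of a cheapest cover can be very expensive to connect.

### Our results and techniques

We show that the interaction between the two parts costs only an arbitrarily small loss.

▶ **Theorem 1.** *Let $1\le\alpha\le2$, and suppose that the Steiner tree problem in graphs has a deterministic polynomial-time $\alpha$-approximation. For every fixed $\varepsilon>0$, the connected minimum sum of radii problem has a deterministic polynomial-time algorithm whose output costs at most*
$$R+\alpha L+\varepsilon(R+L),$$
*where $R$ and $L$ are the radius cost and the tree cost of any optimal solution. In particular, its ratio is at most $\alpha+\varepsilon$.*

For every fixed $\varepsilon>0$, deterministic Steiner tree algorithms are known with ratio $\ln 4+\varepsilon$ [5, 18] and, in a preprint, with ratio $1.287488+\varepsilon$ [15, Lemmas 1.2 and 1.3].

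▶ **Corollary 2.** *The problem has a deterministic polynomial-time $(\ln4+\varepsilon)$-approximation for every fixed $\varepsilon>0$. Using [15], it has a 1.288-approximation. If the tree has weight zero in the objective, it has a polynomial-time approximation scheme.*

The exponent of the running time is doubly exponential in a polynomial of $1/\varepsilon$, so the result is theoretical. The following converse is essentially a reduction from [1]. It shows that Theorem 1 is tight up to $\varepsilon$.

▶ **Theorem 3.** *A polynomial-time $\rho$-approximation for the connected minimum sum of radii problem gives one for Steiner tree. Hence no ratio below $96/95$ is achievable unless $\mathrm P=\mathrm{NP}$.*

Our algorithm builds a nested family of regions and solves them from the bottom up. A solved region appears in its parent as a single edge between two *anchors*. The analysis has three parts.

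1. Almost all of the optimal radius cost comes from balls that are large relative to their region. Each region has a bounded number of these, so they can be guessed.
2. The other balls are handled by a procedure that loses a large constant factor on radii but only $\alpha+\varepsilon$ on the tree.
3. At most places and scales, the optimal tree looks like one strand passing through a region. It can then be cut at the two anchors, and the total cost of all cuts does not grow with the number of scales.

Several ideas come from earlier work. We use the algorithm of An and Kao as a subroutine. Cutting a sum-of-radii instance with a ball of random radius goes back to Gibson et al. [10]. The closest algorithm is that of [11], which guesses a bounded number of balls at each node of a hierarchy and uses a constant-factor algorithm to rule out balls. It has no tree to build. Shifting is due to Hochbaum and Maass [13], and [15] shifts distance scales to decompose a Steiner tree instance with fixed terminals. Our third part is inspired by flatness estimates for rectifiable curves [8, 14, 16] and by the charging arguments for light spanners in [3]. We prove the estimate we need directly, without a doubling assumption.

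### Organization of this paper

Section 2 contains definitions and three basic tools. Section 3 describes the algorithm, and Section 4 proves Theorem 1. Section 5 proves Theorem 3.

## 2 Preliminaries

An instance consists of facilities $F$, clients $D$, a rational metric $d$ on $V=F\cup D$, and rational parameters $m_i\ge0$ for $i\in F$ and $M\ge0$. We identify points at distance zero, so $F$ and $D$ may overlap.

A *ball* is a pair $b=(i,r)$ with $i\in F$ and $r\ge0$. It *covers* the points within distance $r$ of $i$, and $\mathrm{cost}(b)=m_ir$. A *solution* is a set of balls covering $D$, together with a connected graph on a subset of $V$ that contains their centers. Its cost is the cost of the balls plus $M$ times the length of the graph. This is equivalent to the definition in [1], since we can keep a spanning tree and the largest ball at each facility.

We assume $M=1$. For $M>0$ this is a matter of scaling. For $M=0$, first test whether the balls of cost zero cover $D$. If they do not, the optimum is at least the least positive value $v$ of $m_id(i,j)$. Setting $M=\varepsilon v/(|V|\operatorname{diam}V)$ then makes every tree cost at most an $\varepsilon$ fraction of the optimum.

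We also assume $m_i\ge1$ for all $i$, by the argument of [1, Lemma 8]. Let $t$ have the least parameter among the centers of an optimal solution, and suppose $m_t<1$. If the optimal ball $(i,r)$ covers $j$, then $m_td(t,j)\le d(t,i)+m_ir$, which is at most the optimum. So a single ball is optimal in this case. We therefore compare our output with the best single ball, and remove the facilities with $m_i<1$ from $F$ while keeping them in $V$. The same comparison lets us assume $|D|\ge2$.

### Notations

Fix an optimal solution with balls $\mathcal O$ and tree $T$. Write $R=\mathrm{cost}(\mathcal O)$, $L=\mathrm{len}(T)$, and $\mathsf{OPT}=R+L$. We may assume that each $(i,r)\in\mathcal O$ has a client at distance exactly $r$ from $i$. The notation $O(\cdot)$ hides only absolute constants, and $x^+=\max\{x,0\}$.

We regard each pair $uv$ of points of $V$ as an interval of length $d(u,v)$, and extend $d$ by shortest paths to the union $\mathbb V$ of these intervals. Graphs on $V$ are subsets of $\mathbb V$. We write $B(x,\rho)$ for the set of points of $\mathbb V$ within distance $\rho$ of $x$.

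For $c\in V$, the function $d(c,\cdot)$ is piecewise linear with slopes $\pm1$. Hence the length of a graph between two distances from $c$ is the integral of the number of its points at each distance in between.

▶ **Observation 4.**

*(a) For any $i'\in F$ and $\rho\ge0$, the balls $(i,r)\in\mathcal O$ with $d(i,i')+r\le\rho$ cost at most $2m_{i'}\rho$ in total.*

*(b) For any $(i',r')\in\mathcal O$ and $x\ge0$, the other balls of $\mathcal O$ whose clients are all covered by $(i',r'+x)$ cost at most $m_{i'}x$ in total.*

**Proof.** In (a), we could replace these balls by $(i',\rho)$ and an edge of length at most $\rho$. In (b), we could delete them and enlarge $(i',r')$. Neither change can lower the cost. ◀

▶ **Lemma 5.** *Let $\rho>0$, and let $A\subseteq B(x,\rho)$ be a set of vertices of a graph $G$. Suppose that at most $k$ components of $G$ lie entirely in $B(x,3\rho/2)$. Then $A$ has a spanning tree of length at most $6\,\mathrm{len}(G\cap B(x,3\rho/2))+2k\rho$.*

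**Proof.** Let $\ell$ be the length of $G\cap B(x,3\rho/2)$, and consider the components of this set that meet $A$. All but $k$ of them have length at least $\rho/2$, so there are at most $2\ell/\rho+k$. Doubling and shortcutting connects the points of $A$ within each component, at total cost $2\ell$. We join the components by edges of length at most $2\rho$. ◀

A *local problem* consists of a finite metric extending $V$, a nonempty set $I$ of its points called *items*, a multiplier $\lambda\ge1$, and penalties $\pi_x>0$ for some of the items. A solution *pays* some of the items that have penalties and covers all other items with balls. It also has a tree containing the centers and the paid items. Its *value* is $\lambda$ times the cost of the balls, plus the tree length, plus the paid penalties.

▶ **Lemma 6.** *Local problems have a deterministic polynomial-time 12-approximation.*

**Proof.** Form an instance with clients $I$ and facilities $F$, with parameters $\lambda m_i$. For each item $x$ with a penalty, attach a new facility to $x$ by a pendant edge of length $\zeta$, with parameter $\pi_x/\zeta$. Choose $\zeta>0$ smaller than every penalty. Choose it also so small that covering a second item from a new facility costs more than 12 times the value of some one-ball solution.

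The optimum of this instance is at most twice the optimal value. Indeed, shortcutting Steiner points at most doubles the tree, and the pendant edges at most double the penalties. Now apply the 5.542-approximation of An and Kao [1, Theorem 1]. In its output, a new facility covers at most its own item. Pay the items covered in this way, and contract the pendant edges. ◀

## 3 Approximation Algorithm

Assume that $1/\varepsilon\ge2$ is an integer. We prove Theorem 1 with $O(\varepsilon)$ in place of $\varepsilon$, which suffices. Set
$$\delta=\varepsilon^3,\quad H=\delta^{-2},\quad q=2^{C_0H},\quad J=2Hq/\delta,\quad \Lambda=2^{J+6},\quad\lambda=2^{14}/\varepsilon,$$
where the absolute integer constant $C_0$ is fixed in Lemma 13.

### Choosing the regions

Let $\Delta_0=\operatorname{diam}(D)/32$. A *scale* is a power of two between the least positive distance in $V$ and $\Delta_0$. For a client $j$, let $\Omega(j,x)$ be $x$ plus the optimal cost of serving only the clients in $B(j,x)$. This is nondecreasing in $x$. By Lemma 6 with multiplier 1, we can compute, for each scale $\Delta$, weights $\omega_\Delta(j)$ with
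$$\Omega(j,\Delta/32)\le\omega_\Delta(j)\le12\,\Omega(j,\Delta/32).$$

At each scale $\Delta$, scan the clients by nonincreasing weight. A client $c$ gives a *site* $(c,\Delta)$ if no earlier site of this scale is within distance $\Delta/4$. Its *color* is the least positive integer not used by an earlier site of this scale within distance $30\Delta$.

A *seed* consists of a shift $\sigma\in\mathbb Z_H$, a map $\chi\colon\mathbb Z_J\to\{1,\dots,q\}$, and a number $u\in[1,2]$. A site $(c,2^k)$ is *sampled* if $k\equiv\sigma\pmod H$ and its color is $\chi(k\bmod J)$. A sampled site $(c,\Delta)$ is *discarded* if some sampled site $(c',\Delta')$ with $\Delta'>\Delta$ satisfies
$$|d(c,c')-u\Delta'|\le10\Delta .$$
Every remaining sampled site is a *region* $X=(c_X,\Delta_X)$. We put $\theta_X=u\Delta_X$ and $B_X=B(c_X,\theta_X)$. The coloring and discarding rules give the following.

▶ **Observation 7.** *If $X\ne Y$ are regions with $\Delta_Y\le\Delta_X$, then either $d(c_X,c_Y)<\theta_X-10\Delta_Y$ or $d(c_X,c_Y)>\theta_X+10\Delta_Y$.*

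In the first case $B_Y\subseteq B_X$. In the second, $B_X$ and $B_Y$ are more than $8\Delta_Y$ apart. We add a *root* region with $B_X=\mathbb V$ and $\Delta_X=\Delta_0$. The regions then form a tree under inclusion.

The *anchors* of a non-root region $X$ are two points $a_1,a_2\in V\cap B_X$, possibly equal, that minimize
$$\psi(a_1,a_2)=\max_{j\in D\cap B(c_X,4\Delta_X)}\Big(d(j,\{a_1,a_2\})-2^{25}\,|d(c_X,j)-\theta_X|\Big).$$
Thus the anchors are placed near the clients that lie close to the boundary of $B_X$. Let $e_X$ be the edge $a_1a_2$, and let $\ell_X\le4\Delta_X$ be its length. The root has no anchors. All ties are broken in a fixed order.

### Solving a region

A *solution for $X$* is a set of balls covering $D\cap B_X$, with a connected graph containing their centers and the anchors of $X$. We compute one for every region, children first, and call its cost $\mathrm{val}(X)$. The *price* and the *penalty* of a non-root region are
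$$p_X=\max\{\mathrm{val}(X),\ \alpha\ell_X+\varepsilon\Delta_X\},\qquad \pi_X=p_X-\alpha\ell_X\ge\varepsilon\Delta_X .$$

The *items* of $X$ are its children and its *loose clients*, which are the clients of $B_X$ that lie in no child. Clients have no penalties. We view a child $Y$ as a new point attached to $c_Y$ by a pendant edge of length $2\Delta_Y$. This has two consequences:

- A ball covering this point covers all of $B_Y$.
- Moving this point to an anchor of $Y$ increases no distance.

A *candidate* is a ball whose radius equals the distance from its center to some item. For every set $\mathcal B_0$ of at most $32\Lambda+1$ candidates, we run Algorithm 1, and we keep the cheapest result.

**Algorithm 1** Completing a guess $\mathcal B_0$ in region $X$.

1. Buy $\mathcal B_0$. Let $I$ be the set of items that it does not cover.
2. Scan the candidates $b=(i,r)$ by nonincreasing radius. Let $I_b$ be the set of items of the current $I$ covered by $b$. If $I_b\neq\emptyset$, apply Lemma 6 to $I_b$ with multiplier $\lambda$. If the value found is at least $\lambda\,\mathrm{cost}(b)/2$, *accept* $b$: buy $(i,7r)$, and delete from $I$ the items that this larger ball covers.
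3. Let $U_A$ be the set of children left in $I$. In the complete graph on $V$, give the edges $e_Y$, $Y\in U_A$, length zero. Compute an $\alpha$-approximate Steiner tree on the centers of the bought balls and the anchors of $X$ and of all $Y\in U_A$.
4. Return the bought balls and this tree without the edges $e_Y$, $Y\in U_A$, together with the stored solutions of all $Y\in U_A$.

The final output is the cheapest solution for the root over all seeds.

## 4 Analysis

### Feasibility and running time

▶ **Lemma 8.** *Algorithm 1 returns a solution for $X$. For fixed $\varepsilon$, the whole algorithm can be implemented in deterministic polynomial time.*

**Proof.** Suppose a client $j$ is still in $I$ after Step 2, and let $b$ be a cheapest candidate covering it. Since $b$ was not accepted, its local solution covers $j$ with a strictly cheaper ball. This is a contradiction. The clients of each child are covered by a bought ball or by its stored solution. The returned graph is connected because each stored solution joins its two anchors.

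There are polynomially many scales, regions, and guesses, and a constant number of pairs $(\sigma,\chi)$. The number $u$ affects only the tree of regions, the sets $V\cap B_X$, and the anchors. These are determined by comparisons among polynomially many explicit affine functions of $u$. So it is enough to try the breakpoints and one value between each two consecutive breakpoints. ◀

It now suffices to bound the expected cost when $\sigma$, $\chi$, and $u$ are independent and uniformly random. We ignore the finitely many $u$ for which a point of $V$ is at distance exactly $u\Delta$ from a site of scale $\Delta$.

### The cost of completing a guess

A *plan* for $X$ and $\mathcal B_0$ is a triple $(\mathcal B,U,E)$, consisting of a set of candidates, a set of children, and a graph on a subset of $V$. It must satisfy two conditions:

- Every item belongs to $U$ or is covered by $\mathcal B_0\cup\mathcal B$.
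- The graph $E+\{e_Y:Y\in U\}$ is connected, and it contains the anchors of $X$ and the centers of $\mathcal B_0\cup\mathcal B$.

We write $p(U)$ and $\pi(U)$ for sums over $U$.

▶ **Lemma 9.** *For every plan, the output of Algorithm 1 costs at most*
$$\mathrm{cost}(\mathcal B_0)+(\alpha+\varepsilon)\,\mathrm{len}(E)+p(U)+O(\varepsilon^{-2})\,\mathrm{cost}(\mathcal B).$$

The coefficient of $p(U)$ is exactly 1, so losses do not compound along the tree of regions.

**Proof.** Let $K$ be the initial cost of $\mathcal B$.

*Updating the plan.* We modify the plan during the scan. We maintain that $\mathcal B$ contains only unscanned candidates, and that each item of the current $I$ is in $U$ or covered by $\mathcal B$.

After each scan step, repeat the following two operations as long as possible. If a ball of $\mathcal B$ covers no item of $I$, delete it. If a scanned ball $b=(i,r)\in\mathcal B$ covers an item of $I$, then it was not accepted, and we replace it by the local solution computed for $I_b$:

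- Its balls are shrunk to candidates and added to $\mathcal B$, omitting those that cover no item.
- Its paid children are added to $U$.
- Its tree is added to $E$, with each child point moved to an anchor.
- An edge from $i$ to this tree is added to $E$. Its length is at most $r+\mathrm{cost}(b)/2\le2\,\mathrm{cost}(b)$.

The new balls cost less than $\mathrm{cost}(b)/2$ in total. So the process terminates, and all balls that ever belong to $\mathcal B$ cost at most $2K$, counted with multiplicity. The added length and the added penalties total $O(\lambda K)$. Since $p_Y\le\pi_Y+8\Delta_Y\le9\pi_Y/\varepsilon$, the added prices total $O(\varepsilon^{-2}K)$.

From now on, $E$ and $U$ denote the final graph and set. It suffices to prove the bound for them, with $O(K)$ as its last term. At the end $\mathcal B$ is empty, so $U_A\subseteq U$. Put
$$U'=U\setminus U_A,\qquad G=E+\{e_Y:Y\in U'\}.$$
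Adding the edges $e_Y$, $Y\in U_A$, makes $G$ connected.

*The accepted balls.* Let $b=(i,r)$ be accepted. Let $\mathcal B_b$ consist of the balls of $\mathcal B$ that cover an item of $I_b$ just before $b$ is scanned. They have radius at most $r$, so their centers lie in $B(i,2r)$. Every item they cover is covered by $(i,7r)$, so they are deleted right after this step. Hence $\sum_b\mathrm{cost}(\mathcal B_b)\le2K$.

Let $A$ consist of the centers of $\mathcal B_b$ and one anchor of each child in $U\cap I_b$. This is a nonempty set of vertices of $G$ in $B(i,2r)$.

Suppose $r>0$. If $Y\in U_A$ has an anchor in $B(i,3r)$, then
$$7r<d(i,c_Y)+2\Delta_Y\le3r+4\Delta_Y,$$
so $\Delta_Y>r$. By Observation 7 there is at most one such $Y$. Therefore at most two components of $G$ lie inside $B(i,3r)$.

We obtain a local solution for $I_b$ by taking $\mathcal B_b$ and paying $U\cap I_b$. Its tree spans $A$ as in Lemma 5 and reaches each paid child $Y$ by an edge of length at most $4\Delta_Y\le 4\pi_Y/\varepsilon$. Since $b$ was accepted, Lemma 6 gives
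$$\frac{\lambda}{24}\mathrm{cost}(b)\le\lambda\,\mathrm{cost}(\mathcal B_b)+6\,\mathrm{len}(G\cap B(i,3r))+8r+\frac5\varepsilon\pi(U\cap I_b).$$
This also holds when $r=0$. The term $8r$ is at most half of the left side.

A ball accepted later has radius at most $r$ and covers an item farther than $7r$ from $i$. So the sets $B(i,3r)$ of the accepted balls are disjoint. The sets $U\cap I_b$ are disjoint subsets of $U'$, and $\mathrm{len}(G)\le\mathrm{len}(E)+4\pi(U')/\varepsilon$. The total cost $S$ of the accepted balls therefore satisfies
$$S\le96K+\frac{48}{\lambda}\Big(6\,\mathrm{len}(E)+\frac{29}{\varepsilon}\pi(U')\Big).$$
By the choice of $\lambda$, we get $11S\le O(K)+\varepsilon\,\mathrm{len}(E)+\pi(U')$.

*The output.* Join each accepted center to its set $A$ by an edge of length at most $2r$. With $G$ and the edges of length zero, this connects all terminals of Step 3. The output thus costs at most
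$$\mathrm{cost}(\mathcal B_0)+7S+\alpha\Big(\mathrm{len}(E)+\sum_{Y\in U'}\ell_Y+2S\Big)+p(U_A).$$
The claim follows from $7+2\alpha\le11$ and $\alpha\ell_Y+\pi_Y=p_Y$. ◀

### Cutting the optimal tree

A ball $(i,r)\in\mathcal O$ *hits* a site $(c,\Delta)$ if $r\ge\Delta$ and $d(i,c)\le r+10\Delta$. A site is *free* if no ball hits it.

Consider a free site. The optimal balls covering $c$ have radius less than $\Delta$, so $r_c:=d(c,T)<\Delta$. Also, $T$ has a vertex outside $B(c,10\Delta)$. Otherwise all optimal radii would be less than $\Delta$, giving $\operatorname{diam}D\le22\Delta$.

Fix a free site and $\theta\in[\Delta,2\Delta]$. The *level* of a point $y$ is $d(c,y)$, and its *slack* is $s(y)=|d(c,y)-\theta|$. Put
$$\eta=2^{-9},\qquad\kappa=2^{11},\qquad w_0=2^{-21}\Delta .$$
The letter $w$ always denotes a power of two. We use the following notions.

- A ball $(i,r)\in\mathcal O$ *straddles* the site if $r<\Delta$ and $s(i)\le11r$.
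- A *boundary vertex* is a vertex of $T$ in $B(c,\theta)$ that is incident to an edge of $T$ containing a point of level $\theta$. The set $Z$ consists of the boundary vertices and the centers of the straddling balls.
- $N_w$ is the largest number of points of $T$ that have slack at most $w$ and pairwise distances greater than $\kappa w$.
- The site is *broken* if no component of $T\cap B(c,\theta)$ contains two points of level $\theta$ at distance at least $\eta\Delta$.

The *error* of the site at $\theta$ is
$$\mathrm{err}=\sum_{z\in Z}s(z)+\sum_{(i,r)\text{ straddling}}r+\sum_{y\in T:\,s(y)=0}d(y,D)+\sum_{w\le w_0}w\,(N_w-2)^++\Delta\cdot\mathbf 1[\text{broken}].\tag{1}$$
For a free region $X$, we use these notions with $\theta=\theta_X$ and write $\mathrm{err}_X$. Let $T[X]$ be the subgraph of $T$ induced by its vertices in $B_X$.

We first show that the error pays for rerouting $T$ through the anchors.

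▶ **Lemma 10.** *For every free region $X$, there is a graph $P_X$ on $Z\cup\{a_1,a_2\}$ of length $O(\mathrm{err}_X)$ with the following properties.*

*(a) Every point of $Z$ is connected in $P_X$ to an anchor.*

*(b) Either $P_X$ contains $e_X$, or it connects $a_1$ and $a_2$ to boundary vertices in one component of $T[X]$.*

*Moreover, $\eta\Delta_X\le\ell_X+O(\mathrm{err}_X)$.*

**Proof.** We drop the subscript $X$ and first prove that
$$d(y,\{a_1,a_2\})=O\big(s(y)+\min\{\mathrm{err},\Delta\}\big)\quad\text{for all }y\in T.\tag{2}$$
The left side is always at most $s(y)+4\Delta$, which settles the broken case.

Otherwise, take points $y_1,y_2$ of level $\theta$ in one component of $T\cap B(c,\theta)$, with $d(y_1,y_2)\ge\eta\Delta>\kappa w_0$. For $y\in T$, let $x=\max\{s(y),\mathrm{err}\}$, and let $w$ be the least power of two greater than $x$. If $w\le w_0$, then $N_w\le2$ by (1), so $y$ is within $\kappa w$ of $y_1$ or $y_2$. If $w>w_0$, then $x\ge w_0$, and we use $d(y,y_1)\le s(y)+4\Delta$. In both cases,
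$$d(y,\{y_1,y_2\})\le(2^{23}+1)\max\{s(y),\mathrm{err}\}.\tag{3}$$

Let $j\in B(c,4\Delta)$ be a client covered by $(i,r)\in\mathcal O$. Then $r<\Delta$, as the site is free. Either $r\le s(j)$, or the ball straddles and $r\le\mathrm{err}$. Applying (3) to $i$ gives
$$d(j,\{y_1,y_2\})\le2^{25}s(j)+O(\mathrm{err}).$$

A shortest path from $c$ to $y_k$ enters the edge containing $y_k$ at a boundary vertex $z_k$, and $d(z_k,y_k)=s(z_k)\le\mathrm{err}$. The vertices $z_1,z_2$ lie in one component of $T[X]$. By the choice of the anchors,
$$\psi(a_1,a_2)\le\psi(z_1,z_2)\le O(\mathrm{err}).$$
The client nearest to $y_k$ is within $\min\{\mathrm{err},\theta\}$ of it. So this client lies in $B(c,4\Delta)$ and has slack at most $\mathrm{err}$. It follows that $d(y_k,\{a_1,a_2\})=O(\mathrm{err})$, and (3) implies (2).

We now build $P_X$. Let $w_1$ be the largest power of two that is at most $\min\{\mathrm{err},w_0\}$. For $w\le w_1$, let $Z_w$ be a maximal subset of $\{z\in Z:s(z)\le w\}$ with pairwise distances greater than $\kappa w$. Then $|Z_w|\le N_w$. Add the following edges.

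- Join each $z\in Z$ with $s(z)\le w_1$ to the nearest point of $Z_w$, for the least $w\ge s(z)$.
- For $w<w_1$, join each point of $Z_w$ to the nearest point of $Z_{2w}$.
- Join each point of $Z_{w_1}$, and each $z\in Z$ with $s(z)>w_1$, to the nearest anchor.

This gives (a). By (2), the total length is
$$O\Big(\sum_{z\in Z}s(z)+\sum_{w\le w_1}wN_w\Big)=O(\mathrm{err}).$$

Suppose the site is not broken and $z_1,z_2$ have different nearest anchors. Then we join each of them to its nearest anchor, at cost $O(\mathrm{err})$, and we have $\eta\Delta\le d(y_1,y_2)\le\ell_X+O(\mathrm{err})$. In every other case $\Delta=O(\mathrm{err})$, and we add $e_X$. This proves (b) and the last claim. ◀

Next we bound the total error, using the length of $T$ at a given resolution. A *drawn tree* is a finite tree mapped continuously into $\mathbb V$, with each edge mapped isometrically into one of the intervals of $\mathbb V$. It may overlap itself. Lengths and paths refer to the tree, while distances and levels refer to its image.

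Let $W(w)$ be the infimum of the lengths of the drawn trees that pass within distance $w$ of every point of $T$. Then $W$ is nonincreasing, and $0\le W\le L$.

▶ **Lemma 11.** *Consider a set of free sites of scale $\Delta$ with pairwise distances greater than $30\Delta$. For $w\le\eta\Delta$, put $\mathrm{drop}(w)=W(w)-W(16\Delta)$.*

*(a) For $w\le w_0$,*
$$\sum_c\int_\Delta^{2\Delta}(N_w-2)^+\,d\theta=O\Big(\mathrm{drop}(w)+\sum_{c:\,r_c>w}r_c\Big).$$

*(b) At most $5\,\mathrm{drop}(\eta\Delta)/\Delta$ of the sites with $r_c\le\eta\Delta$ are broken for some $\theta$.*

**Proof.** Fix $w\le\eta\Delta$, and take a drawn tree $\Gamma$ for $w$ whose length is arbitrarily close to $W(w)$. The claims do not depend on $\Gamma$, so we ignore the difference. For each site $c$, the tree $\Gamma$ has a point $o_c$ of level at most $w+r_c$ and a point of level greater than $9\Delta$. Let $Q_c$ be its part at levels less than $4\Delta$, and put
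$$g_c=(\mathrm{len}(Q_c)-8\Delta)^+ .$$

*Step 1: $\sum_cg_c\le\mathrm{drop}(w)$.* For each $c$ with $g_c>0$, replace $Q_c$ by a star at $c$, with one spoke of length $4\Delta$ to each point of $\Gamma$ at level $4\Delta$. Delete spokes on cycles until a tree remains. Let $k_c$ be the number of spokes left at $c$.

Root this tree at a point of $\Gamma$ that was kept. The *height* of a point is the length of the longest downward path from it. At each branching, prefer one downward branch of greatest height. The center $c$ has $(k_c-2)^+$ downward spokes that are not preferred. Following preferred branches from all these spokes gives edge-disjoint paths to leaves, each of length at least $4\Delta$.

Delete all non-root points of height less than $4\Delta$. This removes length $4\Delta$ from each of these paths. Since $k_c-(k_c-2)^+\le2$, the resulting tree has length at most $\mathrm{len}(\Gamma)-\sum_c g_c$. It passes within $w+8\Delta$ of all of $T$, which proves the claim.

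*Step 2: two rays at each site.* Call a point of $Q_c$ *central* if it lies on a path of $\Gamma$ with both ends at level $4\Delta$ and interior in $Q_c$. Let $h_c$ be the minimum of $\Delta/2$ and the levels of the central points. Put $g'_c=(h_c-w-r_c)^+$.

Suppose $g'_c>0$. Follow the path from $o_c$ to a point of level $4\Delta$, and let $x$ be its first point of level $h_c$. The component of $\Gamma-x$ containing $o_c$ lies in $Q_c$, since otherwise a point before $x$ would be central. This component has length at least $g'_c$. Deleting these components for all $c$ leaves a tree within $w+8\Delta$ of all of $T$. Hence $\sum_cg'_c\le\mathrm{drop}(w)$.

If $h_c<\Delta/2$, take a central point of level $h_c$ and split its path there into two *rays*. On each ray, mark the first point of every level in $(h_c,4\Delta)$. The marked points have length $4\Delta-h_c$ on each ray. If $h_c=\Delta/2$, there are no rays and no marks.

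Call the unmarked part of $Q_c$ *spare*, and let $f_c$ be its length. In both cases,
$$f_c\le g_c+16h_c\le g_c+16g'_c+16(w+r_c).\tag{4}$$

*Step 3: proof of (a).* Fix $c$ and $\theta$, and put $t=256w$ and $\tau=254w$. Take $N_w$ points of $T$ as in the definition of $N_w$. For each, choose an arc of $\Gamma$ of length $\tau$ that starts within distance $w$ of it. These arcs are more than $4t$ apart, and their levels lie in $[\theta-t,\theta+t]$.

Let $A_1,A_2$ be the subpaths of the two rays between their marked points of levels $\theta-t$ and $\theta+t$. They are empty if there are no rays. Each has marked length at most $2t$. If $A_k$ meets $n\ge2$ arcs, its spare length is at least $4t(n-1)-2t\ge\tau(n-1)$. An arc that meets neither $A_1$ nor $A_2$ is entirely spare. Therefore
$$\tau(N_w-2)^+\le\mathrm{spare}\big(\text{levels in }[\theta-t,\theta+t]\big)+\mathrm{spare}(A_1)+\mathrm{spare}(A_2).\tag{5}$$

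A point is counted in the first term only for $\theta$ within $t$ of its level. A point of a ray lies on $A_k$ only for $\theta$ within $t$ of the highest level that the ray has reached so far. Integrating (5) thus gives
$$\int_\Delta^{2\Delta}(N_w-2)^+\,d\theta\le4tf_c/\tau\le5f_c .$$

If this integral is positive, then (5) also gives $f_c\ge\tau/2$. If in addition $r_c\le w$, the last term of (4) is at most $f_c/2$, so $f_c=O(g_c+g'_c)$. If $r_c>w$, then (4) gives $f_c=O(g_c+g'_c+r_c)$. Summing over $c$ proves (a).

*Step 4: proof of (b).* Let $w=\eta\Delta$. By Step 1, at most $\mathrm{drop}(w)/\Delta$ sites have $g_c>\Delta$. Let $n$ be the number of sites with $g_c\le\Delta$ and $r_c\le w$ that are broken at some $\theta_c$, and assume $n\ge1$.

For each of them, $\mathrm{len}(Q_c)\le9\Delta$. So some level $\theta'_c\in[\Delta/2,3\Delta/4]$ has at most 36 points of $\Gamma$. Delete the part of $\Gamma$ below this level. This saves at least $\Delta/2-2w$ per site, and leaves a forest with at most $36n$ components.

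Let $T^\circ$ be $T$ without the points of level less than $\theta_c$ for these sites. Each point of $T^\circ$ is within $w$ of the forest. Since the sites are broken, a path of $T$ that enters a removed part leaves it within distance $w$ of where it entered. Hence any two points of $T^\circ$ are linked by a sequence of points of $T^\circ$ with steps of at most $w$.

It follows that the components of the forest that come within $w$ of $T^\circ$ can be joined into one tree by at most $36n$ paths of length at most $3w$. This tree passes within $4\Delta+w$ of all of $T$. Thus
$$\mathrm{drop}(w)\ge n(\Delta/2-110w)\ge n\Delta/4 .$$
Adding the two counts proves (b). ◀

▶ **Lemma 12.** *The expected sum of $\mathrm{err}_X$ over the free regions is $O(\mathsf{OPT}/H)$.*

**Proof.** Fix $\chi$. Let $\mathcal S$ consist of the free sites $(c,2^k)$ of color $\chi(k\bmod J)$, over all scales. Each is sampled with probability $1/H$, independently of $u$. So it suffices to show that the errors of the sites in $\mathcal S$, averaged over $\theta\in[\Delta,2\Delta]$, sum to $O(\mathsf{OPT})$. Any point is within $15\Delta$ of at most one site of $\mathcal S$ of scale $\Delta$. We go through the terms of (1).

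*Straddling balls.* A ball $(i,r)$ straddles a site of scale $\Delta>r$ with probability at most $22r/\Delta$, and then contributes at most $12r$. The sum over scales and balls is $O(R)$.

*Boundary vertices.* Consider an edge of $T$ of length $\ell$ and one of its ends. At scale $\Delta$, the edge makes this end a boundary vertex with probability at most $\min\{1,\ell/\Delta\}$. The slack is then at most $\min\{\ell,2\Delta\}$. The sum over scales is $O(\ell)$, so the total is $O(L)$.

*Points of level $\theta$.* The average of the third term is $\Delta^{-1}\int d(y,D)\,dy$, taken over the points of $T$ with level in $[\Delta,2\Delta]$. Since $c$ is a client, a point $y$ occurs only at scales with $2\Delta\ge d(y,D)$. The total is at most $4L$.

*The last two terms.* We apply Lemma 11 at each scale. Note that $\sum_{w<r_c}(w/\Delta)r_c\le2r_c^2/\Delta$, and that $\Delta=O(r_c^2/\Delta)$ when $r_c>\eta\Delta$. So the total is at most a constant times
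$$\sum_\Delta\sum_{w\le\eta\Delta}\frac w\Delta\big(W(w)-W(16\Delta)\big)+\sum_{(c,\Delta)\in\mathcal S}\frac{r_c^2}{\Delta}.$$

Expand the first sum into differences $W(x)-W(2x)$, with $x$ a power of two. Each has coefficient at most $\sum_{w\le x}\sum_{\Delta\ge x/8}w/\Delta\le32$. So the first sum is at most $32L$.

In the second sum, charge each site to an optimal ball $(i,r)$ covering $c$. Then $r_c\le r<\Delta$, and each ball is charged at most once per scale. So the second sum is at most $2R$. ◀

### Locating the optimal balls

The root is *live*. Any other region is live if it is free and its parent is live. A live region $X$ *needs* a ball of $\mathcal O$ if the ball covers a loose client of $X$ or hits a child of $X$. A ball $(i,r)\in\mathcal O$ is *captured* if every region $X$ that needs it has $\Delta_X\le\Lambda r$.

▶ **Lemma 13.** *If $C_0$ is large enough, the expected cost of the uncaptured balls is $O(\delta)\,\mathsf{OPT}$.*

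**Proof.** Balls of radius zero cost nothing, and balls with $\Lambda r\ge\Delta_0$ are captured. For every other ball $b=(i,r)\in\mathcal O$, fix a client $j$ that it covers. Its *window* consists of the $J$ smallest powers of two that are at least $64r$. These are scales, and they are at most $\Lambda r$.

*Two exceptional classes.* For $A\subseteq\mathbb V$, let $\nu(A)$ be $\mathrm{len}(T\cap A)$ plus the cost of the optimal balls centered in $A$. Call $b$ *crowded* if there are $i'\in F$ and $\rho$ with
$$d(i,i')+r\le\rho\qquad\text{and}\qquad\nu(B(i',\rho))>m_{i'}\rho/\delta .$$
Take one such set $B(i',\rho)$ for each crowded ball, and select a disjoint subfamily greedily by nonincreasing $\rho$. Every crowded ball satisfies $d(i,i')+r\le3\rho$ for a selected set. By Observation 4(a), the crowded balls cost at most $6\delta\,\mathsf{OPT}$.

A scale $\Delta$ in the window of $b$ is *spoiled* if an optimal ball $(i',r')$ with $r'>\Delta/32$ covers a client of $B(j,32\Delta)$. This ball differs from $b$, and $(i',r'+33\Delta)$ covers the clients of $b$. By Observation 4(b), the balls for which $(i',r')$ spoils $\Delta$ cost at most $33m_{i'}\Delta$. Summing over $\Delta<32r'$ and over $\mathcal O$ gives
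$$\sum_b\mathrm{cost}(b)\cdot\#\{\text{spoiled scales of }b\}=O(R).$$
So the balls with more than $J/(4H)$ spoiled scales cost $O(\delta)R$.

Let $b$ belong to neither class. We show that it is captured with probability $1-O(\delta)$.

*Bounding the colors.* Let $\Delta$ be an unspoiled scale of its window. There is a site $(c,\Delta)$ with $d(c,j)\le\Delta/4$ and $\omega_\Delta(c)\ge\omega_\Delta(j)$. Let $\Sigma$ be the total weight of the sites of this scale within $30\Delta$ of $c$. Earlier sites weigh at least as much as $c$, so the color of $c$ is at most $\Sigma/\Omega(j,\Delta/32)$.

Consider any solution in which the clients of $B(j,32\Delta)$ are covered by balls of radius at most $\Delta/32$. Let $\mu$ be its length inside $B(j,32\Delta)$ plus the cost of its balls centered there. We claim that
$$\Sigma=O(\Delta+\mu).\tag{6}$$
Indeed, let $c'$ be a site counted in $\Sigma$. The clients of $B(c',\Delta/32)$ are covered by balls centered in $B(c',\Delta/16)$. By Lemma 5, $\omega_\Delta(c')$ is $O(\Delta)$ plus a constant times the part of $\mu$ in $B(c',\Delta/8)$. These sets are disjoint. If there are at least two such sites, the graph of the solution has length at least $\Delta/16$ in each set, which absorbs the terms $O(\Delta)$. This proves (6).

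Now take an optimal solution for the clients of $B(j,32\Delta)$, in which every ball covers one of them. If all its radii are at most $\Delta/32$, then (6) gives $\Sigma=O(\Omega(j,32\Delta))$.

Otherwise it has a ball $(i',r')$ with $r'>\Delta/32$. Put $\rho=r'+64\Delta=O(r')$. Then $B(j,32\Delta)\subseteq B(i',\rho)$ and $d(i,i')+r\le\rho$. Since $b$ is not crowded,
$$\nu(B(j,32\Delta))\le m_{i'}\rho/\delta=O(\Omega(j,32\Delta)/\delta).$$
As $\Delta$ is unspoiled, (6) applies to $(\mathcal O,T)$. So in both cases the color of $c$ is at most
$$O(1/\delta)\cdot\frac{\Omega(j,32\Delta)}{\Omega(j,\Delta/32)}.\tag{7}$$

Enlarging $b$ shows that $\Omega(j,x)\le3m_ix$ for $x\ge r$. On the other hand, we could replace $b$ by an optimal solution for the clients of $B(j,2r)$, and join $i$ to the center of a ball covering $j$. This shows that $m_ir\le2\,\Omega(j,2r)$.

The ratios in (7) are at least 1, and their product over the window telescopes to at most
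$$\Big(\frac{\Omega(j,32\Lambda r)}{\Omega(j,2r)}\Big)^{10}\le(192\Lambda)^{10}=2^{O(J)}.$$
Thus all but $J/(4H)$ of them are at most $2^{O(H)}$. Choose $C_0$ so that (7) is at most $q$ at these scales. Then, at all but $J/(2H)$ scales of the window, a site within $\Delta/4$ of $j$ has color at most $q$.

*Sampling.* For every $\sigma$, at least $J/(2H)=q/\delta$ of these scales $2^k$ satisfy $k\equiv\sigma\pmod H$. Their values $\chi(k\bmod J)$ are independent. So one of the sites is sampled, except with probability $(1-1/q)^{q/\delta}\le\delta$.

Choose such a site $(c,\Delta)$ as a function of $\sigma$ and $\chi$. At each larger scale $\Delta'$, at most one sampled site can discard it, and does so with probability at most $20\Delta/\Delta'$ over $u$. Only scales $\Delta'\ge2^H\Delta$ occur, so the total probability is $O(2^{-H})=O(\delta)$.

Suppose the site is not discarded, and call the resulting region $Y$. The clients of $b$ and the centers of the regions hit by $b$ are within $12r+\Delta/4<\Delta$ of $c$. The hit regions have scale at most $r<\Delta$, so they are proper descendants of $Y$. Hence every region that needs $b$ is $Y$ or a descendant of $Y$, and $b$ is captured. ◀

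### Approximation guarantee

We now build a plan for each live region $X$. Let $U_X$ be its set of live children. A vertex of $T[X]$ is *exposed* if it lies in no live child, or is a boundary vertex of a live child. The graph $E_X$ consists of:

- the exposed vertices, and the edges of $T[X]$ that belong to no $T[Y]$ with $Y\in U_X$;
- the graphs $P_Y$ for $Y\in U_X$;
- the graph $P_X$, unless $X$ is the root.

Put $\mathrm{err}_X=0$ for the root. Each edge of $T$ is used once and each $P_X$ twice, so
$$\sum_{X\text{ live}}\mathrm{len}(E_X)\le L+O\Big(\sum_{X\text{ live}}\mathrm{err}_X\Big).\tag{8}$$
For $b\in\mathcal O$, let $n_b$ be the number of non-root live regions that $b$ straddles.

▶ **Lemma 14.** *The graph $G_X=E_X+\{e_Y:Y\in U_X\}$ is connected, and it contains the center of every ball that $X$ needs. Each $b\in\mathcal O$ is needed by at most $1+2n_b$ regions.*

**Proof.** Consider a path of $T[X]$ between exposed vertices. Each maximal subpath in $T[Y]$, for $Y\in U_X$, starts and ends at boundary vertices of $Y$. By Lemma 10(a), it can be replaced by a path in $P_Y+e_Y$. So exposed vertices in one component of $T[X]$ are connected in $G_X$. Every live child has a boundary vertex, so each $P_Y+e_Y$ is attached to an exposed vertex. This proves connectivity for the root.

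For any other $X$, each component of $T[X]$ has a boundary vertex of $X$. Such a vertex is exposed, because an edge reaching level $\theta_X$ leaves any child in which it starts. Lemma 10(a) and (b) now give connectivity.

Suppose $X$ needs $b=(i,r)$. If $X$ is not the root, Observation 7 gives $d(i,c_X)\le r+\theta_X$, and so $r<\Delta_X$ because $X$ is free. There are three cases.

1. The center $i$ is outside $B_X$. Then $b$ straddles $X$, and $i$ belongs to $P_X$.
2. The center lies in a live child $Y$. Then $r<\Delta_Y$, as $Y$ is free. A loose client or the center of a hit child lies outside $B_Y$ and within $11r$ of $i$. So $b$ straddles $Y$, and $i$ belongs to $P_Y$.
3. Otherwise, $i$ is exposed and $X$ is the lowest live region containing it.

Each of the first two cases occurs for at most $n_b$ regions, and the third for at most one. ◀

**Proof of Theorem 1.** Call $b=(i,r)\in\mathcal O$ *good* if all of the following hold, and *bad* otherwise:

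- $r>0$ and $b$ is captured;
- $n_b=0$;
- no power $2^k\in[\delta r,r]$ has $k\equiv\sigma\pmod H$.

For $r>0$, the last condition fails with probability $O(\log(1/\delta)/H)$. As in Lemma 12, $\mathbb E[n_b]\le\sum_{\Delta>r}22r/(H\Delta)\le44/H$. Together with Lemmas 13 and 14, this gives
$$\mathbb E\Big[\sum_{b\text{ bad}}\mathrm{cost}(b)\cdot\#\{X:X\text{ needs }b\}\Big]=O(\delta)\,\mathsf{OPT}.\tag{9}$$
A good ball is needed by at most one region.

Let $X$ be live. Let $\mathcal O_X$ and $\mathcal O'_X$ be the good and the bad balls that it needs. We claim that $|\mathcal O_X|\le32\Lambda+1$.

Take a ball of $\mathcal O_X$ with the least parameter $m$, and enlarge it by $32\Delta_X$. It then covers the clients of all balls in $\mathcal O_X$. For the root, this holds because $32\Delta_0=\operatorname{diam}D$. For other regions, it holds because the centers are within $3\Delta_X$ of $c_X$ and the radii are less than $\Delta_X$. By Observation 4(b), the other balls of $\mathcal O_X$ cost at most $32m\Delta_X$ in total. Each costs at least $m\Delta_X/\Lambda$, which proves the claim.

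If $(i,r)$ hits a child $Y$, then $(i,r+12\Delta_Y)$ covers the item $Y$. Here $\Delta_Y\le r$, and $\Delta_Y<\delta r$ if the ball is good. Multiply the radii in $\mathcal O_X$ by $1+12\delta$ and those in $\mathcal O'_X$ by 13. Then shrink each ball to the farthest item it covers, and call the resulting sets $\mathcal B_0$ and $\mathcal B$.

These balls cover all loose clients and all children that are not live. By Lemma 14, $(\mathcal B,U_X,E_X)$ is a plan for $\mathcal B_0$, and $\mathcal B_0$ is among the guesses of the algorithm. For a large absolute constant $C$, define
$$\Phi_X=(1+12\delta)\,\mathrm{cost}(\mathcal O_X)+(\alpha+\varepsilon/\eta)\,\mathrm{len}(E_X)+C\varepsilon^{-2}\mathrm{cost}(\mathcal O'_X)+C\,\mathrm{err}_X .$$
Lemma 9 gives $\mathrm{val}(X)\le\Phi_X+p(U_X)$.

Let $\Psi_X$ be the sum of $\Phi_Y$ over $X$ and its live descendants. We show by induction that $\mathrm{val}(X)\le\Psi_X$, and that $p_X\le\Psi_X$ if $X$ is not the root. The first inequality follows from the second for the children.

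For the second, note that the union of the graphs $E_Y$, over $X$ and its live descendants, connects the anchors of $X$. This follows by repeated use of Lemma 14. Hence these graphs have total length at least $\ell_X$. By Lemma 10,
$$\alpha\ell_X+\varepsilon\Delta_X\le(\alpha+\varepsilon/\eta)\ell_X+O(\mathrm{err}_X)\le\Psi_X .$$
So both terms in the definition of $p_X$ are at most $\Psi_X$.

Finally, apply the bound to the root, and use (8), (9), and Lemma 12:
$$\mathbb E[\mathrm{val}(\text{root})]\le(1+12\delta)R+(\alpha+\varepsilon/\eta)L+O\Big(\frac1H+\frac\delta{\varepsilon^2}\Big)\mathsf{OPT}=R+\alpha L+O(\varepsilon)\,\mathsf{OPT}.$$
The best seed does at least as well, and Lemma 8 gives feasibility and the running time. ◀

## 5 Hardness Results

We use the reduction of An and Kao [1, Theorem 12], with finite parameters, and check that it preserves the approximation ratio.

**Proof of Theorem 3.** Take a Steiner tree instance in its metric closure, with vertex set $V$ and terminal set $D$. Let $F=V$ and $M=1$, and let $m_i=|D|$ for all $i$.

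A Steiner tree gives a solution of the same cost, with a ball of radius zero at each terminal. Conversely, given a solution, join every terminal to the center of a ball covering it. The edges added for a ball $(i,r)$ have total length at most $|D|\,r=m_ir$. So we obtain a connected graph containing $D$ whose length is at most the cost of the solution.

Thus the two optima are equal, and approximation ratios carry over. The bound $96/95$ follows from the hardness of Steiner tree proved by Chlebík and Chlebíková [7]. ◀
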